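# Federation Size versus Foresight: Tight Bounds for Online VM Trading among Independent Clouds with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov algorithms for cloud federations approach the offline optimum by letting job delays grow. We ask what can be promised when deadlines are fixed. Consider $F$ clouds of bounded size whose jobs and operating costs are independent across clouds and stationary in time, with arbitrary temporal correlation. Work is divisible, and the allowed delays are positive and within a fixed ratio of each other. Given the input laws, we construct an online algorithm with budget-balanced payments under which every cloud earns, up to $O(1/F)$, what it could earn alone *with complete knowledge of the future*. The same holds for every coalition that carries at most a $1/n$ share of the variance of net demand at each time scale, up to its proportional share of
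$$K\big(1+\sqrt F\,\exp(-e^{\sqrt n/K})\big),$$
where $K$ depends only on the delay ratio. We prove a lower bound of the same form for all online algorithms, already for identical clouds. Thus, for identical clouds and worst-case input laws, an online federation matches the per-cloud profit of a clairvoyant one up to $O(1/F)$ precisely when it is larger by a factor of order at least $(\log\log F)^2$. The welfare guarantee can also be achieved without knowing the laws. With known laws and public capacities, the profit guarantee can be sustained in an approximate truthful equilibrium.

## I. Introduction

A federation lets a cloud move work in space, to a partner with cheap idle servers, and in time, to a later slot before the job's deadline. Li, Wu, Li and Lau [1] asked how selfish clouds should trade virtual machines (VMs) to exploit both. They wanted hard delay guarantees, budget balance, profits no lower than in isolation, and performance close to an offline optimum that knows all future inputs.

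The first and last of these goals conflict. The optimality gap in [1] is made small by increasing a parameter $V$, and the guaranteed delay then grows in proportion to $V$ [1, Theorems 5–7]. When customers fix the deadlines, no choice of $V$ makes the bound vanish. We show that this is inherent: every online algorithm can lose $\Omega(\sqrt F)$ per slot against the offline optimum.

A federation has another resource, which is its size. This leads to our question: *can size replace foresight, and at what rate of exchange?* The answer decides whether a federation can keep its members. The offline profit of a breakaway coalition bounds what that coalition could earn with any forecasting tool and any market design of its own.

We determine the rate for independent stationary clouds whose allowed delays lie within a fixed ratio. Section III gives the full model.

*First*, we design an online algorithm that clears one uniform-price market per slot and steers a single shared queue. With budget-balanced payments, it gives every cloud in a heterogeneous federation its clairvoyant stand-alone profit up to $O(1/F)$. The law of large numbers gives only $O(1/\sqrt F)$. For coalitions with a $1/n$ share of the variance, the federation-wide error falls from $\sqrt F$ to a constant doubly exponentially in $\sqrt n$. No mixing assumption is needed, and the bounds do not depend on the length of the deadlines.

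*Second*, we prove that this rate is optimal. For identical clouds it gives a threshold. If $n$ is a small multiple of $(\log\log F)^2$, the total shortfall against clairvoyant coalitions of $F/n$ clouds can be $F^{1/2-o(1)}$. If $n$ is a large multiple, the shortfall is $O(1)$.

*Third*, we use standard tools to remove either the knowledge of the input laws or the assumption that clouds report honestly. We do not remove both at once, and we do not claim dominant-strategy truthfulness.

The rate has a simple explanation. Pooling $n$ coalitions multiplies the room for delaying jobs by $n$, but multiplies fluctuations only by $\sqrt n$. The federation can therefore afford about $\sqrt n$ separate reserves in its queue, and each additional reserve squares the probability of a costly overflow. A clairvoyant scheduler can use one reserve for fluctuations of all speeds. The lower bound shows that an online scheduler cannot.

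Section II discusses related work and Section III gives the model. Sections IV and V present the algorithm and the payments, and Section VI treats the clairvoyant benchmark. Section VII states the guarantees and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Online Scheduling and the Value of Foresight

The algorithms of [1] combine drift-plus-penalty control [2] with Neely's worst-case delay queues [3]. They trade delay for optimality, whereas we keep the delay fixed.

Our question follows Bulow and Klemperer [4] in comparing a weaker method in a larger market with a stronger method in a smaller one. The closest results concern the competition complexity of prophet inequalities. For selecting one of several independent rewards, $\Theta(\log\log(1/\epsilon))$ copies of the instance let an online algorithm obtain a $1-\epsilon$ fraction of the prophet's value [5], [6]. With correlated rewards, the number of copies must also grow linearly in the horizon [7]. Those results add opportunities to sell the same item. We replicate supply and demand together, compare profits per cloud, and allow arbitrary stationary correlation.

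In dynamic matching, the values of thickness, information and excess supply are studied in [8], [9]. See [10] for large-market limits.

Two of our ingredients have earlier sources. Spreading work evenly over a window goes back to the average-rate rule of [11]. Doubly exponential probability levels are standard in chaining [12], and also appear in the thresholds of [6], [7].

### B. Profit Sharing and Incentives

Paying each member its profit at market-clearing prices is Owen's construction of core allocations [13]. An online federation cannot afford these payments, so we subtract fees that even clairvoyant coalitions cannot avoid. The remaining error is analogous to the cost of stability [14]. Stability in online assignment games is studied in [15]. Our incentive result uses team payments [16], [17] and an excluded agent who balances the budget [18].

## III. System Model

### A. Federation of Clouds

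There are $F$ clouds and time is slotted. VM types do not interact in [1], so we treat one type. As in the scheduling rules of [1], work is divisible and occupies its VMs for one slot.

**Service demands.** In each slot, a cloud receives jobs of total mass at most 1. Each job has a per-unit value in $[0,1]$, which is its drop penalty, and an allowed delay in $\{d,\dots,D\}$, where $1\le d\le D$. A job arriving in slot $t$ with allowed delay $d'$ is either served in one of the slots $t,\dots,t+d'$ or dropped. Put $\rho=D/d$.

**Server provisioning.** In each slot, a cloud has VMs of total mass at most 1. Each has a per-unit cost in $[0,1]$, paid only if it is used. Unused capacity is lost. We allow several cost levels within a cloud, whereas [1] has one per slot.

**Randomness.** The input of each cloud is a stationary process, and different clouds are independent. Their laws may differ. Independence matters: if all clouds saw the same input, pooling would merely rescale it.

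Let $J_{i,t}(p)$ be the mass of cloud $i$'s new jobs with value above $p$, and $S_{i,t}(p)$ the mass of its VMs with cost below $p$. Its net demand is $Y_{i,t}(p)=J_{i,t}(p)-S_{i,t}(p)$. Omitting $i$ means summing over all clouds, and a subscript $A$ means summing over the coalition $A$.

For the upper bounds we take these functions to be continuous in $p$. To arrange this, spread each value or cost $y$ uniformly over $[(1-1/F)y,\,(1-1/F)y+1/F]$. This changes our guarantees by at most $4/F$ per cloud, which the constants absorb.

Fix a price $p^*$ at which mean demand equals mean supply, and write
$$\lambda=\mathbb E J_t(p^*)=\mathbb E S_t(p^*),\qquad Y_{i,t}=Y_{i,t}(p^*),$$
$$W_{i,t}(p)=|Y_{i,t}(p)-Y_{i,t}|,\qquad z(p)=\mathbb E W_t(p).$$
Thus $W_t(p)$ is the adjustment obtained by moving the price from $p^*$ to $p$.

### B. Profit and Social Welfare

A cloud's *gain* in a slot is the value of its served jobs minus the cost of its used VMs. Its *profit* is its gain plus the payments it receives. *Welfare* is the sum of the gains. These differ from the objectives in [1] only by terms that no decision affects.

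An online algorithm uses present and past inputs, and may randomize. Let $\Pi$ and $\Omega_i$ be the lower limits of its expected time-averaged welfare and of cloud $i$'s expected time-averaged profit.

Let $\mathrm{OFF}(A)$ be the upper limit, as $T\to\infty$, of $1/T$ times the expected maximum welfare that $A$ can obtain alone in $T$ slots when it knows all its inputs in advance.

### C. Small Coalitions

Put $\sigma_i^2(k)=\mathrm{Var}(Y_{i,1}+\dots+Y_{i,k})$, and let $\sigma_A^2(k)$ and $\sigma^2(k)$ be the sums over $A$ and over all clouds. For $n\ge1$, a coalition $A$ is **$n$-small** if it is a single cloud, or if
$$\sigma_A^2(k)\le \sigma^2(k)/n\qquad\text{for all }k\ge1 .$$
If the clouds are identically distributed, every coalition of at most $F/n$ clouds is $n$-small. If the federation consists of $n$ independent copies of a heterogeneous group, each copy is $n$-small.

## IV. Dynamic Trading and Scheduling Algorithm

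### A. Time Scales and Reserves

Set $B=\lambda D$, $K_1=10^5\rho^2$ and $K_2=224K_1$. Let $L\ge0$ be the largest integer with
$$K_2\,8^L\le\lambda\qquad\text{and}\qquad L+1\le\sqrt n/K_2. \tag{1}$$
If there is none, the broker runs the *spot market*, which matches new jobs and VMs optimally within each slot and delays nothing. Otherwise, for $0\le\ell\le L$, define
$$w_\ell=2^{-\ell}+\frac1{L+1},\qquad h_\ell=\frac{w_\ell B}{48\rho},\qquad s_\ell^2=\frac{w_\ell^2B^2}{K_12^\ell}.$$
Let $\tau_\ell$ be the largest integer $\tau\le B/(K_28^\ell)$ such that $\sigma^2(k)\le s_\ell^2$ for all $k\le\tau$. Put $a_\ell=B/\tau_\ell$.

We have $\sigma^2(1)\le\mathbb E[J_t(p^*)+S_t(p^*)]=2\lambda$. For $k\le D$, (1) then gives $\sigma^2(k)\le2\lambda D^2=2B^2/\lambda\le s_\ell^2$. Also $D\le B/(K_28^\ell)$. Hence
$$\tau_0\ge\dots\ge\tau_L\ge D,\qquad K_28^\ell\le a_\ell\le\lambda. \tag{2}$$

### B. The Target Backlog

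Define
$$U_\ell(t)=\frac1{\tau_\ell}\sum_{j=0}^{\tau_\ell-1}Y_{t-j},\qquad G_\ell(t)=\frac1{\tau_\ell}\sum_{k=1}^{\tau_\ell-1}\ \sum_{j=0}^{k-1}Y_{t-j},$$
and put $U_{L+1}(t)=Y_t$ and $G_{L+1}(t)=0$. With $\Delta$ denoting the change from slot $t-1$ to slot $t$,
$$\Delta G_\ell=Y_t-U_\ell(t). \tag{3}$$
So $G_\ell$ is the backlog needed to replace net demand by its moving average.

Each time scale receives its own reserve. Set $x_{L+1}(t)=0$ and, for $\ell=L,\dots,0$,
$$x_\ell(t)=\mathrm{median}\{x_{\ell+1}(t)-2h_\ell,\ G_\ell(t),\ x_{\ell+1}(t)+2h_\ell\}. \tag{4}$$
Since $\sum_\ell w_\ell\le3$, we have $|x_0(t)|\le\lambda d/8$. The target backlog is
$$Q_t=\lambda d/8+x_0(t)\in[0,\lambda d/4].$$

### C. The Dynamic Algorithm

The broker keeps one FIFO queue. It may insert *filler jobs*, which have no value, and *filler VMs*, which drop whatever they are assigned. It idles for the first $\tau_0$ slots and then starts with a queue of filler jobs of mass $Q_{\tau_0}$.

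**Algorithm 1 (slot $t>\tau_0$).**

1. *Pricing.* Choose $P_t$ with $Y_t(P_t)=\Delta Q$. If $Y_t(1)>\Delta Q$, take $P_t=1$ and cover the difference with filler VMs. If $Y_t(0)<\Delta Q$, take $P_t=0$ and cover it with filler jobs.
2. *Admission and provisioning.* Admit the new jobs with value above $P_t$ and drop the others. Activate the VMs with cost below $P_t$.
3. *Padding.* Add mass $(\lambda/4-J_t(P_t))^+$ of filler jobs and the same mass of filler VMs.
4. *Scheduling.* Append the admitted and filler jobs to the queue. Serve its head with the activated and filler VMs.

Inflow minus outflow equals $\Delta Q$, so the queue ends slot $t$ with length $Q_t$.

## V. Settlement Mechanism

If cloud $i$ could trade freely at price $p^*$, it would earn
$$\Phi_i=\int_{p^*}^1\mathbb EJ_{i,t}(p)\,dp+\int_0^{p^*}\mathbb ES_{i,t}(p)\,dp .$$
The broker starts from this amount and subtracts a fee. Define
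$$\psi(z)=\max\{a_\ell\,2^{-2^\ell}:\ 0\le\ell\le L,\ a_\ell>z\},$$
with $\psi(z)=0$ if the set is empty.

Put $f_i(p)=0$ if $\psi(z(p))\le8K_2$, or if the spot market is used. Otherwise let $\ell$ be the first index attaining $\psi(z(p))$, and set $m=2^\ell$ and $k=\tau_\ell+1$. Let
$$V_i=\frac{\sigma_i^2(k)}{k^2},\qquad \mu_i=\pm\,\mathbb EY_{i,t},\qquad c_i=\mathbb EW_{i,t}(p)+\frac Dk\,\mathbb EJ_{i,t}(p),$$
where the sign is $+$ for $p\ge p^*$ and $-$ otherwise. With $V=\sum_iV_i$ and $\theta=\sqrt{3V/(nm)+7}$, put
$$f_i(p)=2^{-m}\Big(\frac{V_i}{4\theta}+\mu_i-2c_i\Big). \tag{5}$$

Cloud $i$'s *target profit* is $\pi_i=\Phi_i-\int_0^1f_i(p)\,dp$. If the gains in slot $t$ are $\gamma_{1,t},\dots,\gamma_{F,t}$, cloud $i$ receives the payment
$$\pi_i-\gamma_{i,t}+\frac1F\sum_j(\gamma_{j,t}-\pi_j). \tag{6}$$

## VI. Clairvoyant Coalitions: a Benchmark

Fix a coalition $A$ and a price $p$. Keep only its jobs with value above $p$ and its VMs with cost below $p$, and match as much mass as the deadlines permit over $T$ slots. For $p\ge p^*$, count the unserved jobs. For $p<p^*$, count the unused VMs. Let $\mathrm{def}_A(p)$ be the lower limit of the expected count per slot.

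Serving value $v$ at cost $c$ gains $v-c\le\int_0^1\mathbf 1\{c<p<v\}\,dp$. Summing over a schedule and applying Fatou's lemma gives
$$\mathrm{OFF}(A)\le\Phi_A-\int_0^1\mathrm{def}_A(p)\,dp. \tag{7}$$
We will compare online and clairvoyant losses separately at each price.

## VII. Performance Analysis

### A. SLA Guarantee and Budget Balance

**Theorem 1.** Under Algorithm 1, every job is served or dropped within $d$ slots of its arrival. The payments (6) sum to zero in every slot.

*Proof.* At least $\lambda/4$ mass enters the queue in each slot. If positive mass admitted in slot $t$ remained after slot $t+d$, the queue would be longer than $\lambda d/4$, which is impossible. Summing (6) over $i$ gives the second claim. ∎

### B. Individual and Coalitional Profit

The next two lemmas assume that $L$ exists. The same function $\psi$ bounds the online loss from above and the clairvoyant loss from below.

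**Lemma 1 (Online Loss).** Algorithm 1 satisfies
$$\Pi\ge\Phi-\int_0^1\psi(z(p))\,dp-2-2\sqrt\lambda\,2^{-2^L}.$$

**Lemma 2 (Clairvoyant Loss).** For every $p$ and every $n$-small coalition $A$,
$$\mathrm{def}_A(p)\ge\sum_{i\in A}f_i(p),\qquad\sum_{i=1}^Ff_i(p)\ge\psi(z(p))-8K_2 .$$

The proofs are in Appendices A and B.

**Theorem 2 (Stability against Foresight).** There is a constant $K=O(\rho^2)$ such that the following holds for every federation of Section III and every $n\ge1$. Put
$$\mathcal E(F,n)=K\big(1+\sqrt F\exp(-e^{\sqrt n/K})\big).$$
Under the algorithm and payments of Sections IV and V, all $n$-small coalitions $A$ simultaneously satisfy
$$\sum_{i\in A}\Omega_i\ \ge\ \mathrm{OFF}(A)-\frac{|A|}F\,\mathcal E(F,n). \tag{8}$$

The proof is in Appendix C. For $F\ge3$ and $n\ge(K\ln\ln F)^2$, we have $\mathcal E(F,n)\le2K$. Single clouds are $n$-small for every $n$. Hence, in any such federation, however heterogeneous, all clouds can be guaranteed
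$$\Omega_i\ge\mathrm{OFF}(\{i\})-2K/F .$$

### C. Optimality

**Theorem 3 (Matching Lower Bound).** There is an absolute constant $K'$ with the following property. Let $d,n,F_0$ be positive integers and $F=nF_0$. There are $F$ independent, identically distributed, stationary ergodic clouds, with all allowed delays equal to $d$, such that every online algorithm has
$$\Pi\ \le\ n\cdot\mathrm{OFF}(A)-\frac1{K'}\Big(1+\sqrt F\exp(-e^{K'\sqrt n})\Big),\qquad |A|=F_0 .$$
This holds even if the algorithm knows the input law.

The proof is in Appendix D. Split these clouds into $n$ coalitions of size $F_0$. Under any budget-balanced payments, one coalition bears at least $1/n$ of the shortfall. So (8) is optimal up to the constant $K$. In particular, a federation-wide error bounded independently of $F$ requires $n=\Omega((\log\log F)^2)$.

At $n=1$, Theorems 2 and 3 show that the worst-case gap to the offline social optimum is $\Theta(\sqrt F)$ for any fixed deadlines.

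### D. Unknown Statistics and Private Inputs

**Theorem 4 (Unknown Laws).** There is a randomized online algorithm, depending only on $F$ and $d$, such that for every federation of Section III, every $n$, and every partition into $n$-small coalitions $A_1,A_2,\dots$,
$$\Pi\ge\sum_r\mathrm{OFF}(A_r)-\mathcal E(F,n).$$
For identically distributed clouds, splitting its welfare equally gives (8) for all $n$ at once.

**Theorem 5 (Private Inputs).** Suppose that $F\ge2$, that laws and capacities are public, and that realized jobs and costs are private. For every $n\ge1$ and $\epsilon\in(0,1]$, there is a mechanism whose payments sum to zero in each slot and in which honest reporting and execution form an $\epsilon$-Nash equilibrium for time-averaged profits. In this equilibrium, (8) holds with $\mathcal E(F,n)+3$ in place of $\mathcal E(F,n)$.

Both proofs are in Appendix E.

## VIII. Conclusion

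With fixed deadlines, an online federation cannot in general reach its own offline optimum. It can, however, nearly match the offline optimum of every sufficiently small coalition. For independent stationary clouds with comparable deadlines, we determined how the shortfall depends on coalition size. For identical clouds, foresight is worth a factor $\Theta((\log\log F)^2)$ in size, up to $O(1/F)$ per cloud.

Two questions remain open. One is whether the same rate holds with constants independent of the delay ratio. The other is whether the guarantee is compatible with dominant-strategy truthfulness when the laws are unknown.

## Appendix A: Proof of Lemma 1

We use two standard inequalities [19] throughout the appendices. Let $Z$ be a sum of $N$ independent centered variables, each bounded in absolute value by $b$, with $\mathrm{Var}\,Z\le s^2$. For $y>0$,
$$\Pr(Z>y)\le\exp\Big(-\frac{y^2}{2s^2+2by/3}\Big)\quad\text{(Bernstein)},$$
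$$\Pr(Z>y)\le\exp\Big(-\frac{y^2}{2Nb^2}\Big)\quad\text{(Hoeffding)}.$$
We extend the stationary inputs to all integer times.

**Step 1: Bad events are rare.** Fix $t$ and put $M_\ell=\max_{j\le\ell}|U_j(t)|$. For $\ell\le L$, let $E_\ell$ be the event that
$$|G_\ell(t)|>h_\ell,\quad\text{or}\quad|G_\ell(t-1)|>h_\ell,\quad\text{or}\quad M_\ell>a_\ell/4 .$$
Each $G_\ell$ and $U_j$ has mean zero and is a sum of independent contributions from the clouds.

By the triangle inequality in $L^2$, $\mathrm{Var}\,G_\ell\le s_\ell^2$. The centered contributions to $G_\ell$ are bounded by $\tau_\ell$, and $\tau_\ell h_\ell\le w_\ell B^2/(K_28^\ell)\le s_\ell^2$. So the Bernstein exponent at $h_\ell$ is at least
$$\frac{h_\ell^2}{3s_\ell^2}=\frac{K_12^\ell}{3(48\rho)^2}\ge14\cdot2^\ell .$$

For $j\le\ell$, a window of length $\tau_j$ splits into at most $2\tau_j/\tau_\ell$ windows of length at most $\tau_\ell$. Since $w_\ell\le2$,
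$$\mathrm{Var}\,U_j\le(2s_\ell/\tau_\ell)^2\le16a_\ell^2/(K_12^\ell).$$
The centered contributions to $U_j$ are bounded by 2, and $a_\ell\ge K_12^\ell$. So the exponent at $a_\ell/4$ is at least $K_12^\ell/528\ge14\cdot2^\ell$. A union bound gives
$$\Pr(E_\ell)\le2(\ell+3)e^{-14\cdot2^\ell}\le2^{-2^{\ell+2}}. \tag{9}$$

**Step 2: The imbalance left to the price.** Put $R=Y_t-\Delta Q$. We claim that for every $z\ge0$,
$$\mathbb E(|R|-z/4)^+\le\psi(z)+\sqrt\lambda\,2^{-2^L}. \tag{10}$$

The median in (4) is nondecreasing in $G_\ell$ and $x_{\ell+1}$, and increases by $c$ when both increase by $c$. Hence $\Delta x_\ell$ lies between $\Delta G_\ell$ and $\Delta x_{\ell+1}$.

Let $k^*\in\{0,\dots,L+1\}$ be the smallest index such that none of $E_{k^*},\dots,E_L$ occurs. The $h_\ell$ are nonincreasing, so downward induction in (4) gives $x_{k^*}=G_{k^*}$ at both $t-1$ and $t$. Thus $\Delta x_0$ is a convex combination of $\Delta G_0,\dots,\Delta G_{k^*}$. By (3), $|R|\le M_{k^*}$.

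If $k^*=k\le L$, then $|R|\le a_k/4$. This case contributes to (10) only if $a_k>z$, and then $a_k\le2^{2^k}\psi(z)$. The case $k=0$ contributes at most $\psi(z)/2$. For $k\ge1$ the event $E_{k-1}$ occurs, so by (9) the contribution is at most $2^{-2^k}\psi(z)/4$. These contributions sum to at most $\psi(z)$.

Finally, $\mathbb EU_j^2\le2\lambda$ for every $j$. By Cauchy–Schwarz and (9), the case $k^*=L+1$ contributes at most
$$\sqrt{2\lambda(L+2)}\;2^{-2^{L+1}}\le\sqrt\lambda\,2^{-2^L}.$$
This proves (10).

**Step 3: Accounting.** Credit slot $t$ with the value of the admitted jobs, minus the cost of the activated VMs, minus the mass of filler VMs. A unit of filler VMs destroys value at most 1, and the queue is bounded. So $\Pi$ is at least the expected credit per slot.

Before padding, in each of the three pricing cases, the credit is
$$P_t\,\Delta Q+\int_{P_t}^1J_t(p)\,dp+\int_0^{P_t}S_t(p)\,dp .$$
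This equals
$$p^*\Delta Q+\int_{p^*}^1J_t(p)\,dp+\int_0^{p^*}S_t(p)\,dp-\int_{p^*}^{P_t}\big(Y_t(p)-\Delta Q\big)\,dp .$$
The first three terms have total mean $\Phi$. The last integral is at most $\int_0^1(|R|-W_t(p))^+dp$.

The variable $W_t(p)$ is a sum of independent variables in $[0,2]$ and has mean $z=z(p)$, so its variance is at most $2z$. The inequality $(y-c)^+\le y^2/(4c)$ gives $\mathbb E(z/2-W_t(p))^+\le1$. By (10),
$$\mathbb E(|R|-W_t(p))^+\le\psi(z(p))+\sqrt\lambda\,2^{-2^L}+1 .$$

It remains to bound the padding. We have $J_t(P_t)\ge J_t(p^*)-|R|$. This is clear if $P_t\le p^*$, and otherwise follows from $W_t(P_t)\le R$. So the padding is at most
$$(\lambda/2-J_t(p^*))^++(|R|-\lambda/4)^+ .$$
The first term has mean at most $1/2$, because $\mathrm{Var}\,J_t(p^*)\le\lambda$. The second has mean at most $\sqrt\lambda\,2^{-2^L}$, by (10) and because $\psi(\lambda)=0$ by (2). Adding the losses proves the lemma. ∎

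## Appendix B: Proof of Lemma 2

If $\psi(z(p))\le8K_2$, both claims are immediate. Otherwise use the notation of (5), and write $a=a_\ell$ and $z=z(p)$, so that $z<a\le\lambda$.

**Step 1: A loss in every block.** Let $I$ be a block of $k$ consecutive slots. If $p\ge p^*$, let $I'$ be its last $D$ slots. Otherwise let $I'$ be the $D$ slots preceding it. Define
$$X_i=\pm\frac1k\sum_{t\in I}Y_{i,t},\qquad C_i=\frac1k\Big(\sum_{t\in I}W_{i,t}(p)+\sum_{t\in I'}J_{i,t}(p)\Big),$$
with the sign used for $\mu_i$. Then $X_i\in[-1,1]$ has mean $\mu_i$ and variance $V_i\le1$, and $C_i\ge0$ has mean $c_i$.

For $p\ge p^*$, jobs arriving in $I\setminus I'$ can only be served in $I$. For $p<p^*$, VMs in $I$ can only serve jobs arriving in $I\cup I'$. In both cases the block contributes at least $k(X_A-C_A)^+$ to the count in Section VI. Summing over disjoint blocks gives
$$\mathrm{def}_A(p)\ge\mathbb E(X_A-C_A)^+. \tag{11}$$

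**Step 2: A test function.** Divide $A$ into $m$ groups, some possibly empty, by adding each cloud in turn to a group of least total variance. Since $A$ is $n$-small, group $j$ ends with variance $v_j\le V/(nm)+1$.

Let $Z_j$ be the sum of $X_i-\mu_i$ over group $j$. Then $\mathbb EZ_j^4\le3v_j^2+4v_j$. Hölder's inequality gives $(\mathbb EZ_j^2)^3\le(\mathbb E|Z_j|)^2\,\mathbb EZ_j^4$, so
$$\mathbb EZ_j^+=\tfrac12\mathbb E|Z_j|\ge\frac{v_j}{2\sqrt{3v_j+4}}\ge\frac{v_j}{2\theta}.$$

Put $g_j=1$ if $Z_j>0$ and $g_j=1/2$ otherwise, and let $g=\prod_jg_j\in[2^{-m},1]$. Then $\mathbb E[g_jZ_j]=\frac12\mathbb EZ_j^+$. The groups are independent and $1/2\le g_j\le1$, so
$$\mathbb E[gZ_j]\ge\frac{v_j}{4\theta}\,\mathbb Eg,\qquad\mathbb E[gC_i]\le2c_i\,\mathbb Eg .$$
By (11),
$$\mathrm{def}_A(p)\ge\mathbb E[g(X_A-C_A)]\ge2^m\,\mathbb Eg\,\sum_{i\in A}f_i(p).$$
If the sum is nonnegative, the first claim follows from $2^m\mathbb Eg\ge1$. If it is negative, the claim is trivial.

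**Step 3: The total fee.** We have $a2^{-m}>8K_2$ and $8^\ell2^{-2^\ell}\le4$. Hence
$$B/k\ge a/2>K_28^\ell .$$
So $k=\tau_\ell+1$ meets the size constraint in the definition of $\tau_\ell$, and must violate the variance constraint. That is,
$$V>\frac{w_\ell^2(B/k)^2}{K_1m}.$$
Using $w_\ell\ge2^{-\ell}$ gives $V\ge aK_2/(2K_1)=112a$. Using $w_\ell\ge1/(L+1)\ge K_2/\sqrt n$ gives $Vnm\ge(112a)^2$. Therefore
$$\frac{\theta^2}{V^2}=\frac3{Vnm}+\frac7{V^2}\le\frac{10}{(112a)^2},$$
and so $V/(4\theta)\ge7a$.

Also $\sum_i\mu_i=0$ and $\sum_ic_i\le z+D(\lambda+z)/k\le3a$. Thus
$$\sum_if_i(p)\ge2^{-m}(7a-6a)=\psi(z).\qquad∎$$

## Appendix C: Proof of Theorem 2

By (7) and Lemma 2, every $n$-small $A$ has $\mathrm{OFF}(A)\le\sum_{i\in A}\pi_i$. For the spot market, (7) alone gives this. By (6), $\Omega_i=\pi_i+(\Pi-\sum_j\pi_j)/F$. It therefore suffices to prove
$$\Pi\ge\sum_j\pi_j-\mathcal E(F,n). \tag{12}$$

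Suppose $L$ exists. Lemmas 1 and 2 give
$$\sum_j\pi_j-\Pi\le8K_2+2+2\sqrt\lambda\,2^{-2^L}.$$
By the maximality of $L$, one of two cases holds.

- If $\lambda<K_28^{L+1}$, then $\sqrt\lambda\,2^{-2^L}\le\sqrt{8K_2}$.
- If $L+2>y:=\sqrt n/K_2$, then $\sqrt\lambda\,2^{-2^L}\le\sqrt F\,2^{-2^y/4}$. Since $2>e^{1/2}$, this is at most an absolute constant times $\sqrt F\exp(-e^{y/2})$.

Both cases give (12) when $K$ is a large absolute multiple of $K_2$.

Now suppose $L$ does not exist, so that $\sum_j\pi_j=\Phi$. The spot market earns $\int_0^1\min\{J_t(p),S_t(p)\}\,dp\ge0$, while $\Phi=\int_0^1\min\{\mathbb EJ_t(p),\mathbb ES_t(p)\}\,dp\le\lambda$. If $\lambda<K_2$, the loss is below $K_2$. Otherwise $\sqrt n<K_2$. The identity $\min\{J,S\}=(J+S-|J-S|)/2$ and the bound $\mathrm{Var}\,Y_t(p)\le F$ then limit the loss to $\sqrt F/2\le\mathcal E(F,n)$. ∎

## Appendix D: Proof of Theorem 3

We give one instance for each of the two terms. The larger of two gaps is at least half their sum, so this suffices. Symbols introduced in this appendix are local to it.

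### 1) A constant gap

Each cloud cuts time into blocks of $2d$ slots, with an independent uniform phase. Each block is independently *active* with probability $q=1/(16F)$, and is otherwise empty.

In an active block, each of the first $d$ slots brings one unit of jobs of value 1 and one unit of VMs of cost $1/2$. A fair coin then decides whether the last $d$ slots each bring one unit of free VMs or bring nothing. A clairvoyant cloud earns $3d/4$ per active block in expectation.

For an online algorithm, credit each match to the block of its job. Let $y$ be the mass of an active block's jobs served on that block's own VMs of cost $1/2$. It is independent of the coin, so the block's own VMs yield at most $\mathbb E[y/2+(d-y)/2]=d/2$. Other VMs are available only if an active block of another cloud overlaps this one, which has probability at most $2Fq=1/8$. So the block earns at most $5d/8$.

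Active blocks occur at rate $Fq/(2d)$. Hence $n\,\mathrm{OFF}(A)-\Pi\ge Fq/16=1/256$.

### 2) A lower bound on tails

Let $Z_1,\dots,Z_F$ be independent and centered, with $|Z_i|\le8b$ and $\mathrm{Var}\,Z_i\ge b^2/16$. Put $\kappa=130^{-2}$. For every integer $1\le r\le F$,
$$\Pr\Big(\sum_iZ_i\ge\kappa b\sqrt{rF}\Big)\ge\kappa^r. \tag{13}$$

To see this, let $Z$ be the sum over a nonempty group, with variance $v$. Then $\mathbb EZ^4\le3v^2+64b^2v\le1027v^2$. Hölder's inequality, as in Appendix B, gives $\mathbb EZ^+\ge\sqrt v/65$. By Cauchy–Schwarz, $\Pr(Z\ge\sqrt v/130)\ge\kappa$. Now partition the variables into $r$ groups of size at least $F/(2r)$, and require this event in each group.

### 3) The main instance

Put $\eta=\kappa/(4\sqrt{800\ln(1/\kappa)})$, and let $C$ be a sufficiently large absolute integer. Set
$$L=\lfloor\sqrt n/\eta\rfloor+1,\qquad B=F_0d/4,\qquad\delta=\eta\sqrt n\,B,$$
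and, for $1\le j\le L$,
$$m_j=nC^j,\qquad T_j=d\lceil\sqrt{F_0}\rceil\,m_1^{L-j},\qquad b_j=\frac B{\sqrt{F_0m_j}},$$
$$\alpha_j=\frac{b_j}{T_j},\qquad z_j=\frac\delta{nT_j},\qquad\epsilon_j=\frac B{T_j}\,e^{-m_j/100}.$$
For large $K'$ we have $m_L+L\ln m_1\le e^{K'\sqrt n}$. If $F<m_L$, then $\sqrt F\exp(-e^{K'\sqrt n})\le1$ and the first instance suffices. So assume $F\ge m_L$.

For each cloud $i$ and each *band* $j$, let $\xi_{ij}(t)$ be an independent stationary Markov chain on $\{-1,1\}$ that flips with probability $1/(2T_j)$ per slot. Define
$$X_{ij}(t)=\alpha_j\sum_{s=t-T_j+1}^t\xi_{ij}(s),\qquad y_i(t)=\sum_j\Delta X_{ij}(t).$$
Then $|X_{ij}|\le b_j$ and $|\Delta X_{ij}|\le2\alpha_j$. Since $\alpha_{j+1}/\alpha_j=n\sqrt C\ge2$, we get $|y_i|\le4\alpha_L\le1/\sqrt{m_L}\le1/4$.

Let $\epsilon=(\sum_j1/\epsilon_j)^{-1}$ and $\beta_j=\epsilon/\epsilon_j$, so that $\sum_j\beta_j=1$. In each slot, cloud $i$ has:

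- jobs of mass $1/4$ and value 1;
- free *basic* VMs of mass $1/4-y_i(t)$;
- *backup* VMs of mass $z_1/F_0$ at cost 0, and of mass $(z_{j+1}-z_j)/F_0$ at cost $\beta_1+\dots+\beta_j$ for $1\le j<L$.

The total VM mass is at most 1, and the input is stationary and ergodic.

Call the VMs of cost at most $\beta_1+\dots+\beta_{j-1}$ *level $j$*. The *loss* of a schedule is its dropped value plus its VM cost. It equals
$$\sum_j\beta_j\cdot(\text{job mass not served on level }j). \tag{14}$$

### 4) A clairvoyant coalition loses at most $L\epsilon$ per slot

Take $|A|=F_0$, and sum $X_{ik}$ and $y_i$ over $A$ to get $X_k$ and $y$. Jobs arriving in the last $d$ slots of the horizon are negligible, and we ignore them.

Find a maximum matching of jobs to level 1, augment it to level 2, and continue. Augmenting paths never release a used VM, so this minimizes all terms of (14) at once. It remains to show that the $j$th mass is at most $\epsilon_j$ per slot.

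Level $j$ offers mass $F_0/4-y(t)+z_j$ in slot $t$. By the max-flow min-cut theorem, the least unserved mass is the maximum, over families of disjoint intervals $I$ of length greater than $d$, of
$$\sum_I\Big(\sum_{t\in I}(y(t)-z_j)-B\Big).$$
For $k\ge j$, let $\bar X_k$ be $X_k$ clipped to $[-B2^{j-k-2},B2^{j-k-2}]$. Their sum $\bar X$ lies in $[-B/2,B/2]$, so $\sum_{t\in I}\Delta\bar X\le B$. The unserved mass per slot is therefore at most
$$\mathbb E(y-\Delta\bar X-z_j)^+\le\mathbb E\Big(\sum_{k<j}\Delta X_k-z_j\Big)^++\sum_{k\ge j}\mathbb E|\Delta X_k-\Delta\bar X_k|. \tag{15}$$

The first term vanishes for $j=1$. Otherwise each cloud contributes at most $4\alpha_{j-1}$ in absolute value to the slow bands, and
$$4\alpha_{j-1}\sqrt{F_0}=\frac{4B}{n\sqrt{Cm_j}\,T_j}\le\frac B{T_j}.$$
The Hoeffding exponent at $z_j$ is $\eta^2nCm_j/32\ge m_j$. By Cauchy–Schwarz, the first term is at most $(B/T_j)e^{-m_j/2}$.

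For $k=j+r$, the difference $|\Delta X_k-\Delta\bar X_k|$ is at most $|\Delta X_k|$, whose $L^2$ norm is at most $2\alpha_k\sqrt{F_0}\le(B/T_j)m_1^r$. The difference vanishes unless clipping occurs at $t-1$ or $t$. By Hoeffding's inequality, that has probability at most $4\exp(-m_j(C/4)^r/32)$. So (15) is at most
$$\frac B{T_j}\Big(e^{-m_j/2}+2\sum_{r\ge0}m_1^r\,e^{-m_j(C/4)^r/64}\Big)\le\epsilon_j$$
for large $C$, because $m_j\ge m_1\ge C$. Hence
$$\mathrm{OFF}(A)\ge F_0/4-L\epsilon. \tag{16}$$

### 5) Every online algorithm loses more than $2nL\epsilon$ per slot

Suppose instead that $\Pi\ge F/4-2nL\epsilon$. From now on, $y$ is summed over all $F$ clouds.

Regard every unserved job as waiting until its deadline. The waiting mass $Q_t$ at the end of slot $t$ then lies in $[0,nB]$. Let $u_t$ be the mass that expires or is served on backup VMs in slot $t$. We have
$$Q_t\ge Q_{t-1}+y(t)-u_t. \tag{17}$$
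By (14), the loss in slot $t$ is at least $\sum_j\beta_j(u_t-nz_j)^+$. So for each $j$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(u_t-nz_j)^+\le2nL\epsilon_j. \tag{18}$$

Let $q_j=\liminf_T\frac1T\sum_{t\le T}\Pr(Q_t\ge j\delta)$, and put $m_0=n$. We prove $q_j\ge e^{-m_j/200}$ for $0\le j\le L$ by induction. This is a contradiction, since $L\delta>nB$. Clearly $q_0=1$.

Fix $j\ge1$ and $t$, and let $I=\{t+1,\dots,t+T_j\}$. Let $\mathcal F_t$ be generated by all the chains up to time $t$ and by the algorithm's random choices. Write
$$\sum_{s\in I}y_i(s)=\nu_i+Z_i,\qquad\nu_i=\mathbb E\Big[\sum_{s\in I}y_i(s)\,\Big|\,\mathcal F_t\Big].$$
The sum is bounded in absolute value by $2\sum_{k\ge j}b_k+2T_j\sum_{k<j}\alpha_k\le4b_j$.

*The predictable part is rarely very negative.* The $\nu_i$ are independent, centered and bounded by $4b_j$. Hoeffding's inequality gives
$$\Pr\Big(\sum_i\nu_i<-\delta\Big)\le e^{-\eta^2m_j/32}.$$

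*The unpredictable part is large often enough.* Given $\mathcal F_t$, the $Z_i$ are independent, centered and bounded by $8b_j$. During $I$, the chain $\xi_{ij}$ has no flip with probability at least $1/2$. With probability at least $1/8$, it has exactly one flip, within the first $\lceil T_j/2\rceil$ steps. The values of $X_{ij}(t+T_j)$ on these two events differ by at least $b_j$. The bands are conditionally independent, so $\mathrm{Var}(Z_i\mid\mathcal F_t)\ge b_j^2/16$.

Apply (13) with $r=\lfloor m_j/(400\ln(1/\kappa))\rfloor$. This lies between $m_j/(800\ln(1/\kappa))$ and $F$. By the choice of $\eta$,
$$\Pr\Big(\sum_iZ_i\ge4\delta\,\Big|\,\mathcal F_t\Big)\ge e^{-m_j/400}.$$

*The algorithm rarely offsets it.* Since $nz_jT_j=\delta$, Markov's inequality and (18) bound the limiting average over $t$ of $\Pr(\sum_{s\in I}u_s>2\delta)$ by
$$\frac{2nL\epsilon_jT_j}{\delta}=\frac{2L\sqrt n}{\eta}\,e^{-m_j/100}.$$

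Suppose that $Q_t\ge(j-1)\delta$, $\sum_i\nu_i\ge-\delta$, $\sum_iZ_i\ge4\delta$ and $\sum_{s\in I}u_s\le2\delta$. Then (17) gives $Q_{t+T_j}\ge j\delta$. The first two events are $\mathcal F_t$-measurable, so the induction hypothesis yields
$$q_j\ge\big(e^{-m_j/(200C)}-e^{-\eta^2m_j/32}\big)e^{-m_j/400}-\frac{2L\sqrt n}\eta\,e^{-m_j/100}.$$
Since $m_j\ge nC$ and $L\sqrt n\le2n/\eta$, the right side is at least $e^{-m_j/200}$ for a large absolute $C$. This completes the induction.

Thus $\Pi<F/4-2nL\epsilon$. Together with (16),
$$n\,\mathrm{OFF}(A)-\Pi\ge nL\epsilon\ge n\min_j\epsilon_j\ge\frac{n\sqrt{F_0}}8\,m_1^{-L}e^{-m_L}\ge\frac{\sqrt F}8\exp(-e^{K'\sqrt n}).\qquad∎$$

## Appendix E: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Algorithm 1 is feasible for any positive integers $\tau_0\ge\dots\ge\tau_L$, any $p^*\in[0,1]$, and any positive $\lambda,h_0,\dots,h_L$ with $2\sum_\ell h_\ell\le\lambda d/8$. List the spot market and all such choices with rational parameters as a sequence of experts.

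Phase $r$ consists of $r$ blocks of $r$ slots. In each block, choose one of the first $r$ experts by exponential weights and run it from scratch. After the block, the broker can compute what each expert would have earned.

With $r$ experts, $r$ rounds and rewards in a unit interval, exponential weights has expected regret at most $\sqrt{(r/2)\ln r}$ [20, Theorem 2.2]. Block rewards lie in $[-Fr,Fr]$, so the regret per slot tends to zero. A fixed expert loses a bounded amount at each restart, and the last incomplete phase is negligible. Hence $\Pi$ is at least the spot market's welfare and at least every other expert's expected credit per slot, as defined in Appendix A.

For fixed $\tau_\ell$, the credit is continuous and locally bounded in $(p^*,\lambda,h_0,\dots,h_L)$. By bounded convergence, rational parameters approach the expected credit of the true parameters. Thus (12) holds for every $n$.

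Summing $\mathrm{OFF}(A_r)\le\sum_{i\in A_r}\pi_i$ proves the first claim. For identically distributed clouds all $\pi_i$ are equal, so (6) is the equal split. ∎

**Proof of Theorem 5.** Exclude cloud $F$ from trading. Let $\Pi'$ be the supremum of welfare over online algorithms for the other clouds. They can simulate cloud $F$, run the algorithm of Section IV, and discard the matches that involve the simulated cloud. This loses at most 2 per slot, so (12) gives $\Pi'\ge\sum_j\pi_j-\mathcal E(F,n)-2$.

Choose an algorithm and a horizon over which its average welfare $\bar\Pi$ is at least $\Pi'-\epsilon$, and restart it periodically. By stationarity, its time-averaged welfare converges to $\bar\Pi$. The broker runs it on the reports, extended feasibly to all report sequences. Since capacities are public, every requested VM can be delivered.

Put $\omega_i=\pi_i+(\bar\Pi-\sum_j\pi_j)/F$. In each slot, pay each cloud $i<F$ the sum of the other trading clouds' reported gains, plus $\omega_i-\bar\Pi$. Cloud $F$ funds these payments, so they sum to zero. Under honest play each cloud $i<F$ averages $\omega_i$. Cloud $F$ averages $\omega_F$, plus anything it earns alone. This gives (8) with $\mathcal E(F,n)+3$.

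If one trading cloud deviates, the resulting schedule is still a feasible online schedule for clouds $1,\dots,F-1$. The deviator's profit is the true welfare of that schedule plus the constant $\omega_i-\bar\Pi$. It can therefore gain at most $\Pi'-\bar\Pi\le\epsilon$. Cloud $F$ makes no reports and cannot affect its payments. ∎
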